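\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\conv}{conv}

\title{One Unit per Constraint: Perturbed Kullback--Leibler Tail Bounds
for Conditioned Dirichlet Distributions and Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
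We ask whether the Kullback--Leibler (KL) tail bound for Dirichlet distributions
survives conditioning on $k$ linear constraints. It does not, but a
\emph{perturbation} in the sense of \cite{perrault} restores it. When the
parameters are at least one, it suffices to remove a total mass $k$ from them,
and no smaller mass works in general. The resulting bound holds for convex events
with no prefactor, and for half-spaces it is exact up to a factor linear in its
exponent. It also applies to non-conjugate posteriors, such as those of mixture
weights. We then extend the upper bound to Dirichlet processes (DPs).
\end{abstract}

\section{Introduction}

The Dirichlet distribution $\Dir(a)$, with $a=(a_1,\dots,a_n)$, is the standard
posterior for a vector in the probability simplex $\Delta_n$. The choice
$a=(1,\dots,1)$ gives the Bayesian bootstrap \cite{rubin}. Side information, such
as known margins or moment restrictions \cite{lazar,bornn}, confines the vector to
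a slice
\[
A\triangleq\Big\{x\in\Delta_n:\ \sum_i x_ig_i=0\Big\},\qquad g_1,\dots,g_n\in\R^k .
\]
Given these $k$ constraints, the probability of a set $C\subset A$ is
\begin{equation}\label{eq:slice}
\PP_A(C)=\int_C\prod_i x_i^{a_i-1}\,dx\Big/\int_A\prod_i x_i^{a_i-1}\,dx ,
\end{equation}
where $dx$ is the Lebesgue measure on $A$. Posteriors for censored categorical
data \cite{dickey} and for mixture weights are affine images of the same laws.
The integrals in \eqref{eq:slice} have no simple form, and one usually resorts to
simulation.

There is an obvious candidate for an exponential bound. For a vector
$0\le\eta\le a$, let
\begin{equation}\label{eq:K}
K_\eta(C)\triangleq\sup_A\ell_\eta-\sup_C\ell_\eta,
\qquad\text{where}\quad \ell_\eta(x)\triangleq\sum_i(a_i-\eta_i)\log x_i
\end{equation}
and $0\log 0=0$. By Laplace's method, $K_0(C)$ is the large deviation exponent of
$\PP_A(C)$ when $a$ is scaled up. For the Bayesian bootstrap, $e^{-K_0(C)}$ is an
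empirical likelihood ratio \cite{owen}.

Without constraints, this exponent gives a valid bound for every $a$: the KL bound
\cite{dumbgen,cgf} says that a half-space $C$ has probability at most
$e^{-K_0(C)}$. Building on a Beta inequality of Henzi and D\"umbgen \cite{henzi},
Perrault \cite{perrault} showed that $K_0$ can be replaced by a larger exponent
$K_\eta$, for a suitable \emph{perturbation} $\eta$. Gaussian-type refinements
are given in \cite{belomestny}. Under constraints, the closest result we know uses
only that \eqref{eq:slice} is log-concave when all $a_i\ge1$ \cite{fmw}. It gives
no information until the log-density has dropped by more than the dimension of $A$,
and none at all for the Bayesian bootstrap, whose density is constant.
Table~\ref{tab:bounds} lists the exponential bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
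Bound on $\log\PP_A(C)$ & Validity range & Type\\
\hline
$-K_0(C)$ & $k=0$, $C$ a half-space & KL \cite{dumbgen,cgf}\\
\hline
$-K_\eta(C)$, for $\eta$ as in \cite{perrault} & $k=0$, $C$ a half-space
 & perturbed KL \cite{henzi,perrault}\\
\hline
$-K_{\one}(C)+D\log\big(eK_{\one}(C)/D\big)$ & $a_i\ge1$, $K_{\one}(C)>D$
 & log-concave \cite{fmw}\\
\hline
$-\min\{K_\eta(C):\eta\in[0,1]^n,\ \sum_i\eta_i=k\}$ & $a_i\ge1$, $C$ convex
 & Theorem~\ref{thm:dir}\\
\hline
\end{tabular}
\caption{Exponential bounds for $\Dir(a)$ under $k$ constraints, where $D=n-k-1$
is the dimension of $A$ and $\one=(1,\dots,1)$.}
\label{tab:bounds}
\end{table}

We therefore ask: does the KL bound survive conditioning, and if not, how large a
perturbation is needed to restore it?

The unperturbed bound can fail badly. Take
\begin{equation}\label{eq:example}
n=k+2,\qquad a=(1,\dots,1,b),\qquad A=\{x\in\Delta_n:x_1=\dots=x_{k+1}\}.
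\end{equation}
Under $\PP_A$, the variable $1-x_n$ is $\mathrm{Beta}(1,b)$. For $b=k+1$, the event
$C=\{1-x_n\le1/4\}$ has probability $1-(3/4)^{k+1}$, whereas
$e^{-K_0(C)}=(3/4)^{k+1}$.

Our first result, Theorem~\ref{thm:dir}, is that each constraint costs one unit of
perturbation. If all $a_i\ge1$ and $C$ is convex, then
$\PP_A(C)\le e^{-K_\eta(C)}$ for some $\eta\in[0,1]^n$ of total mass $k$. If $C$
is a half-space, then with the same $\eta$,
\[
\frac{e^{-K_\eta(C)}}{5\,(1+K_\eta(C))}\ \le\ \PP_A(C)\ \le\ e^{-K_\eta(C)} .
\]
No factor depends on the dimension or on the geometry of the constraints, and the
mass $k$ is optimal. The perturbation thus has a different role than in
\cite{perrault}. There it is an optional gain, chosen by the user. Here it is
necessary, and it depends on the event.

Our second result, Theorem~\ref{thm:dp}, extends the upper bound to the Dirichlet
process \cite{ferguson}. A prefactor that does not depend on the event appears.
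We show that it cannot be removed in general, and that it equals one when the
extreme values of the constraint function each carry a unit of mass.

\subsection{Notation and preliminaries}

We mostly follow the notation of \cite{perrault}. Let $\Omega$ be a compact metric
space. We write $\cM(\Omega)$ and $\cM_1(\Omega)$ for the finite non-negative and
the probability measures on $\Omega$, with the weak topology. Fix
$\nu_0\in\cM_1(\Omega)$ with full support, a scale $\alpha>k$, and a continuous
$g:\Omega\to\R^k$ such that $0$ is an interior point of $\conv g(\Omega)$. Let
\[
X\sim\DP(\alpha\nu_0),\qquad
A\triangleq\Big\{\mu\in\cM_1(\Omega):\int g\,d\mu=0\Big\},\qquad
t\triangleq\alpha-k .
\]
The value $k=0$, meaning no constraint, is allowed. The Dirichlet distribution is
the case $\Omega=[n]$, $\alpha\nu_0=a$.

Let $v_\eps$ be the volume of a ball of radius $\eps$ in $\R^k$. We say that the
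\emph{conditioned law exists} if
$v_\eps^{-1}\PP(X\in\cdot\,,\ |\int g\,dX|\le\eps)$ converges weakly, as
$\eps\to0$, to a non-zero finite measure $\sigma$. We then write $\PP_A$ for the
normalization of $\sigma$, which is carried by $A$, and $\EE_A$ for the
corresponding expectation. For $\Omega=[n]$ and $a_i\ge1$, this is
\eqref{eq:slice}.

For a non-empty closed convex set $C\subset A$, define
\[
\Kinf(\nu,C)\triangleq\inf_{\mu\in C}\KL(\nu\|\mu),\qquad
\Theta(C)\triangleq\Big\{\theta>0\text{ continuous}:\
\int\theta\,d\mu\le1\text{ for all }\mu\in C\Big\}.
\]
Since $0$ is interior, $A$ contains a measure dominating a positive multiple of
$\nu$, so $\Kinf(\nu,A)<\infty$. For $\eta\in\cM(\Omega)$ with
$\eta\le\alpha\nu_0$ and mass $m<\alpha$, we extend \eqref{eq:K} by
\[
\nu_\eta\triangleq\frac{\alpha\nu_0-\eta}{\alpha-m},\qquad
K_\eta(C)\triangleq(\alpha-m)\big(\Kinf(\nu_\eta,C)-\Kinf(\nu_\eta,A)\big).
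\]
We use the following form of the usual duality for $\Kinf$.

\begin{lemma}[Variational formula]\label{lem:var}
For all $\nu\in\cM_1(\Omega)$, we have
$\Kinf(\nu,C)=\sup_{\theta\in\Theta(C)}\int\log\theta\,d\nu$.
\end{lemma}
\begin{proof}
By the Donsker--Varadhan formula, $\KL(\nu\|\mu)$ is the supremum of
$\int\log\theta\,d\nu+1-\int\theta\,d\mu$ over continuous $\theta>0$. As $C$ is
compact and convex, Sion's minimax theorem \cite{sion} gives
$\Kinf(\nu,C)=\sup_\theta\{\int\log\theta\,d\nu+1-\max_{\mu\in C}\int\theta\,d\mu\}$.
Among the multiples of a given $\theta$, the best one has
$\max_{\mu\in C}\int\theta\,d\mu=1$.
\end{proof}

Write $X=G/G(\Omega)$, where $G\sim\cG(\alpha\nu_0)$ is the Gamma process, and
recall that $X$ is independent of $G(\Omega)$. A \emph{rate} is a measurable
function $\theta>0$ on $\Omega$ with $\log\theta$ bounded. We need two classical
facts about the measure $G/\theta$ (see, e.g., \cite{tvy}).
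\begin{itemize}
\item[(G1)] The law of $G/\theta$ has density
$\exp\big(\alpha\int\log\theta\,d\nu_0-\int(\theta-1)\,dG\big)$ with respect to
the law of $G$.
\item[(G2)] If $\theta\ge1$, then $G$ is distributed as $G/\theta$ plus an
independent random measure. Indeed, the L\'evy intensity
$s^{-1}e^{-s\theta(\omega)}ds\,\alpha\nu_0(d\omega)$ of $G/\theta$ is dominated by
that of $G$.
\end{itemize}
We call $\sup_{y,\eps}\PP(|Y-y|\le\eps)/v_\eps$ the \emph{peak} of a random vector
$Y\in\R^k$. It is the essential supremum of the density of $Y$, when there is one.
It is invariant under translation and cannot increase when an independent vector
is added. Set
\[
Y_\theta\triangleq\int\frac{g}{\theta}\,dG,\qquad
M(\theta)\triangleq\text{the peak of }Y_\theta,\qquad
p(\theta)\triangleq\lim_{\eps\to0}\frac{\PP(|Y_\theta|\le\eps)}{v_\eps}.
\]
Then $p(\theta)\le M(\theta)$, and $M(s\theta)=s^kM(\theta)$ for constants $s>0$.
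Finally, Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP_A(C)\le Z_*(C)\triangleq\inf_{\theta\in\Theta(C)}Z(\theta),
\qquad\text{where}\quad
Z(\theta)\triangleq\EE_A\Big[\Big(\int\theta\,dX\Big)^{-t}\Big].
\end{equation}
Note that $Z_*(A)=1$. For continuous $\theta>0$, Proposition~\ref{prop:identity}
shows that $p(\theta)$ exists, is positive, and satisfies
\begin{equation}\label{eq:identity}
Z(\theta)=\exp\Big(-\alpha\int\log\theta\,d\nu_0\Big)\,\frac{p(\theta)}{p(1)} .
\end{equation}

\section{Perturbed-KL for conditioned Dirichlet distributions}\label{sec:dir}

In this section, $\Omega=[n]$ and all $a_i\ge1$. A point of $\Delta_n$ is called
\emph{positive} if all its coordinates are. A convex subset of $A$ without a
positive point lies in a face $\{x_i=0\}$ and has probability zero, so we leave
such sets aside. The perturbations will range over the matroid base polytope
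\[
H\triangleq\conv\big\{\one_B:\ (g_i)_{i\in B}\text{ is a basis of }\R^k\big\}
\ \subset\ \Big\{\eta\in[0,1]^n:\sum_i\eta_i=k\Big\}.
\]

Without the factor $p(\theta)/p(1)$, equations \eqref{eq:markov} and
\eqref{eq:identity} and Lemma~\ref{lem:var} would give the unperturbed bound. The
problem is therefore to control a ratio of two $k$-dimensional densities. The
saddlepoint method for conditional laws \cite{skovgaard} tilts each density so
that its mean is at the origin, and then approximates it by a Gaussian. We borrow
the tilting, but bring the \emph{mode} of the denominator to the origin. The ratio
is then at most a ratio of two peaks. The next lemma bounds this ratio by a
product of powers of the rates, which has exactly the effect of a perturbation.
The last step of its proof is Edmonds' greedy argument \cite{edmonds}.

\begin{lemma}\label{lem:peak}
For all $\theta,\tau\in(0,\infty)^n$, we have
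$M(\theta)\le M(\tau)\max_{\eta\in H}\prod_i(\theta_i/\tau_i)^{\eta_i}$.
\end{lemma}
\begin{proof}
For $I\subset[n]$, let $r(I)$ be the dimension of $F=\mathrm{span}(g_i:i\in I)$.
We first show that, for every rate $\tau$,
\begin{equation}\label{eq:step}
M(s^{\one_I}\tau)\le s^{r(I)}M(\tau)\qquad\text{for all }s\ge1 .
\end{equation}
This is trivial if $r(I)=0$. Otherwise, write $Y_\tau=U+U'$, where
$U=\sum_{i\in I}g_iG_i/\tau_i$ is independent of $U'$. The left-hand side of
\eqref{eq:step} is the peak of $U/s+U'$. Since $a_i\ge1$, each $G_i$ is
log-concave. So $U$ has a log-concave density $q$ on $F$ \cite{prekopa}, which we
take upper semicontinuous. Let $z_0$ maximize $q$. Then $q$ is non-increasing along
rays from $z_0$, and the density of $z_0+(U-z_0)/s$ satisfies
\[
s^{r(I)}q\big(z_0+s(z-z_0)\big)\le s^{r(I)}q(z).
\]
Convolving with the law of $U'$, we find that the law of a translate of $U/s+U'$
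is at most $s^{r(I)}$ times the law of $Y_\tau$. This proves \eqref{eq:step}.

Now let $h=\log(\theta/\tau)$, with distinct values $c_1>\dots>c_J$, and let
$I_j=\{h\ge c_j\}$. Then $h=c_J+\sum_{j<J}(c_j-c_{j+1})\one_{I_j}$. The
homogeneity of $M$ and $J-1$ applications of \eqref{eq:step} give
\begin{equation}\label{eq:layers}
M(\theta)\le M(\tau)\exp\Big(kc_J+\sum_{j<J}(c_j-c_{j+1})\,r(I_j)\Big).
\end{equation}
By extending a linearly independent family successively within
$I_1\subset\dots\subset I_J=[n]$, we obtain a basis $B$ with
$|B\cap I_j|=r(I_j)$ for all $j$. The exponent in \eqref{eq:layers} then equals
$\sum_{i\in B}h_i$.
\end{proof}

\begin{theorem}\label{thm:dir}
Let $a\in[1,\infty)^n$, and let $C\subset A$ be a closed convex set with a
positive point. There is $\eta\in H$ such that $Z_*(C)=e^{-K_\eta(C)}$. For this
$\eta$, the following hold.
\begin{itemize}
\item[$(i)$] $\log\PP_A(C)\le-K_\eta(C)$.
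\item[$(ii)$] If $C=\{x\in A:f\cdot x\ge u\}$, with $f\in\R^n$ and
$u<\max_{x\in A}f\cdot x$, then also
\[
\log\PP_A(C)\ge-K_\eta(C)-\log\big(5+5K_\eta(C)\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $C'\subset A$ be another closed convex set with a positive point, and let
$\theta'\in\Theta(C')$. Consider any $\xi\in\R^k$ such that
$\tau\triangleq\theta'+\xi\cdot g>0$. The functions $\tau$ and $\theta'$ have the
same integral against every element of $A$. Hence $\tau\in\Theta(C')$ and
$Z(\tau)=Z(\theta')$. For $\theta\in\Theta(C)$, we use \eqref{eq:identity}, then
$p(\theta)\le M(\theta)$, and then Lemma~\ref{lem:peak}:
\[
\frac{Z(\theta)}{Z(\theta')}
=\exp\Big(\alpha\int\log\frac{\tau}{\theta}\,d\nu_0\Big)\frac{p(\theta)}{p(\tau)}
\le\frac{M(\tau)}{p(\tau)}\,
\max_{\eta\in H}\exp\Big(t\int\log\frac{\tau}{\theta}\,d\nu_\eta\Big).
\]
The last integral is continuous and convex in $\theta$, and continuous and affine
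in $\eta$. Since $H$ is compact and convex, Sion's theorem lets us exchange the
infimum over $\theta\in\Theta(C)$ with the maximum over $\eta$. We then apply
Lemma~\ref{lem:var} to $C$, and to $C'$ in the form
$\int\log\tau\,d\nu_\eta\le\Kinf(\nu_\eta,C')$. This gives
\begin{equation}\label{eq:compare}
\frac{Z_*(C)}{Z(\theta')}\le\frac{M(\tau)}{p(\tau)}\,
\sup_{\eta\in H}\exp\big(t\,\Kinf(\nu_\eta,C')-t\,\Kinf(\nu_\eta,C)\big).
\end{equation}
Since all $a_i\ge1$, Proposition~\ref{prop:mode} applies with $g/\theta'$ in place
of $g$, and $V$ its set of values. It shows that the infimum of $M(\tau)/p(\tau)$
over $\xi$ is $1$, so this factor can be dropped. We then take $\theta'$ along a
minimizing sequence for $Z_*(C')$. Using the result for the pairs $(C,A)$ and
$(A,C)$, together with $Z_*(A)=1$, we get
\[
\inf_{\eta\in H}e^{-K_\eta(C)}\le Z_*(C)\le\sup_{\eta\in H}e^{-K_\eta(C)} .
\]
To obtain an equality, it suffices to check that $\eta\mapsto K_\eta(C)$ is
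continuous on the compact connected set $H$. Let $x^0\in C$ be positive, and let
$C_\eps=(1-\eps)C+\eps x^0\subset C$. Then
\begin{equation}\label{eq:interior}
\sup_C\ell_\eta+t\log(1-\eps)\le\sup_{C_\eps}\ell_\eta\le\sup_C\ell_\eta .
\end{equation}
The middle term is Lipschitz in $\eta$, so $\sup_C\ell_\eta$ is continuous as a
uniform limit. The same holds for $A$. This proves the existence of $\eta$, and
$(i)$ follows from \eqref{eq:markov}.

For $(ii)$, write $K=K_\eta(C)$ and $\PP_A(C)=e^{-\beta}>0$. We may assume
$\beta>1$, since $1/e>1/5$. Let $X\sim\PP_A$, and let
$T\sim\mathrm{Gamma}(t,1)$ be independent of $X$. In polar coordinates, one sees
that $TX$ has density proportional to $\prod_iy_i^{a_i-1}e^{-y_i}$ on the
$(n-k)$-dimensional cone generated by $A$. Thus $W\triangleq T(f\cdot X-u)$ is
log-concave, and $\PP(W\ge0)=e^{-\beta}$. Proposition~\ref{prop:reverse} provides
$0<\lambda<\lambda'$ with
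\[
\EE e^{\lambda W}\le\beta e^{1-\beta},\qquad \EE e^{\lambda'W}<\infty .
\]
The second fact forces $1-\lambda'(f\cdot x-u)\ge0$ on $A$. So
$\theta\triangleq1-\lambda(f-u)$ satisfies $\theta\cdot x>0$ on $A$, and clearly
$\theta\cdot x\le1$ on $C$. By linear programming duality,
$\min_{x\in A}\theta\cdot x=\max_\xi\min_i(\theta_i+\xi\cdot g_i)$. Hence
$\theta+\xi\cdot g\in\Theta(C)$ for some $\xi$, and
\[
e^{-K}=Z_*(C)\le\EE_A\big[(\theta\cdot X)^{-t}\big]=\EE e^{\lambda W}
\le\beta e^{1-\beta}.
\]
Since $\log\beta\le\beta/e$, this gives $\beta\le\frac{e}{e-1}(1+K)$. Therefore
$e^{-\beta}\ge e^{-K-1}/\beta\ge\frac{e-1}{e^2}\,e^{-K}/(1+K)$, and
$(e-1)/e^2>1/5$.
\end{proof}

The mass $k$ cannot be lowered, even at the price of a constant prefactor.
Consider \eqref{eq:example} with $b=1$, so that $C_u=\{x\in A:1-x_n\le u\}$ has
probability $u$. Let $\eta$ have mass at most $m<k$. On $A$, the function
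$e^{\ell_\eta}$ is proportional to $(1-x_n)^{w}x_n^{w'}$, where $w\ge k+1-m$ and
$w+w'\le k+2$. Comparing with the point $x_n=1/2$ gives, uniformly in $\eta$,
\[
e^{-K_\eta(C_u)}\le2^{k+2}u^{k+1-m}=o\big(\PP_A(C_u)\big)\qquad\text{as }u\to0 .
\]

Theorem~\ref{thm:dir} does not say which $\eta$ to use, so in practice one takes
the least favorable one. The next corollary gives two explicit versions. The
first is a maximum of finitely many concave programs, each with $k$ observations
deleted. The second involves only the unperturbed exponent, and the constraints
enter its correction only through $k/\min_ia_i$.

\begin{corollary}\label{cor:explicit}
Let $a$ and $C$ be as in Theorem~\ref{thm:dir}. Let $\hat x$ maximize $\ell_0$ on
$A$, and write $K_0=K_0(C)$ and $a_{\min}=\min_ia_i$. Then
\begin{align*}
\log\PP_A(C)&\le\max_{B\subset[n],\,|B|=k}\ \sup_{x\in C}\
\sum_i\big(a_i-\one_B(i)\big)\log\frac{x_i}{\hat x_i},\\
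\log\PP_A(C)&\le-K_0+2\sqrt{\frac{kK_0}{a_{\min}}}+\frac{K_0}{a_{\min}} .
\end{align*}
\end{corollary}
\begin{proof}
We have $-K_\eta(C)\le\sup_{x\in C}\big(\ell_\eta(x)-\ell_\eta(\hat x)\big)$, and
by \eqref{eq:interior} we may restrict to positive $x$. The difference is affine
in $\eta$, so it is largest at a vertex of $H$. This gives the first bound.

For the second, we may assume $K_0>0$. Let $y_i=x_i/\hat x_i$ and
$\phi(y)=y-1-\log y\ge0$. The point $\hat x$ is positive, so its optimality gives
$\sum_ia_i(y_i-1)=0$. Thus $\sum_ia_i\phi(y_i)=\ell_0(\hat x)-\ell_0(x)\ge K_0$.
For $b>1$, we have
\[
\max_{y>0}\big(-\log y-b\phi(y)\big)=1+(b-1)\log(1-1/b)\le1/b .
\]
Since $\eta_i\le1\le a_i/a_{\min}$ and $\sum_i\eta_i=k$, it follows that
\[
\ell_\eta(\hat x)-\ell_\eta(x)=\sum_ia_i\phi(y_i)+\sum_i\eta_i\log y_i
\ge\Big(1-\frac b{a_{\min}}\Big)\sum_ia_i\phi(y_i)-\frac kb .
\]
So $K_\eta(C)\ge(1-b/a_{\min})K_0-k/b$ if $b\le a_{\min}$. The same holds for
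larger $b$, because $K_\eta(C)\ge0$. Take $b=1+\sqrt{ka_{\min}/K_0}$.
\end{proof}

The equality in Theorem~\ref{thm:dir} also locates the conditional mean.

\begin{corollary}\label{cor:mean}
If all $a_i\ge1$, there is $\eta\in H$ such that $\EE_AX$ minimizes
$\KL(\nu_\eta\|\cdot)$ over $A$.
\end{corollary}
\begin{proof}
Take $C=\{\EE_AX\}$. Jensen's inequality gives $Z(\theta)\ge1$ for all
$\theta\in\Theta(C)$. Hence $Z_*(C)=1$, and $K_\eta(C)=0$ for some $\eta\in H$.
\end{proof}

These results remain useful when $k$ is large, provided that $d=n-k$ is small.
Indeed, removing $\eta$ from $a$ is the same as adding $\one-\eta$, which has mass
$d$, to the exponents $a-\one$ of the density.

\begin{corollary}\label{cor:dual}
Let $\psi_1,\dots,\psi_n$ be non-zero affine functions on $\R^{d-1}$ such that
$Q=\{z:\psi_i(z)\ge0\text{ for all }i\}$ is bounded and has non-empty interior.
Let $\pi$ be the probability measure on $Q$ with density proportional to
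$\prod_i\psi_i^{N_i}$, where $N_i\ge0$. Write
$L_\zeta=\prod_i\psi_i^{N_i+\zeta_i}$. For every closed convex $C\subset Q$ that
meets the interior of $Q$, there is $\zeta\in[0,1]^n$ with $\sum_i\zeta_i=d$ such
that
\[
\pi(C)\le e^{-K}\triangleq\frac{\max_CL_\zeta}{\max_QL_\zeta},
\]
and such that $\pi(C)\ge e^{-K}/(5+5K)$ if $C$ is the intersection of $Q$ with a
half-space. Moreover, the mean of $\pi$ maximizes $L_\zeta$ on $Q$ for some
$\zeta\in[0,1]^n$ with $\sum_i\zeta_i=d$.
\end{corollary}
\begin{proof}
As $Q$ is bounded, the gradients of the $\psi_i$ positively span $\R^{d-1}$. So
there are $c_i>0$ such that $\sum_ic_i\psi_i$ is constant. This constant is
positive, and we normalize it to $1$. The affine map $z\mapsto(c_i\psi_i(z))_i$ is
injective. It sends $Q$ onto a slice $A$ of $\Delta_n$ defined by $k=n-d$
independent constraints, and interior points to positive points. It sends $\pi$ to
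\eqref{eq:slice} with $a_i=N_i+1$. Apply Theorem~\ref{thm:dir} and
Corollary~\ref{cor:mean}, with $\zeta=\one-\eta$.
\end{proof}

For example, put a uniform prior on $z\in\Delta_d$, and suppose that observation
$j$ has likelihood $\sum_{l}q_{jl}z_l$, with known $q_{jl}\ge0$. This covers
mixture weights, as well as censored or misclassified categorical data. The
posterior is of the above form, the $\psi_i$ being the $d$ coordinates and the
likelihood factors. Whatever the sample size, the posterior probability of a
convex set is then at most a likelihood ratio with $d$ added pseudo-observations.
Likewise, the posterior mean is a maximum likelihood estimate with $d$ added
pseudo-observations, which for complete data is Laplace's rule of succession.
Linear inequality constraints on $z$ are included by taking $N_i=0$. When all the
$N_i$ vanish, the statement about the mean already follows from the inequality of
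Freyer, Henk and Kipp \cite{fhk} for centered polytopes, with $\zeta$ proportional
to the cone volumes.

\section{Perturbed-KL for conditioned DPs}

We return to a general $\Omega$ and a general $\alpha\nu_0$. The perturbation is
now a measure, in the convex and weakly compact set
\[
\bar H\triangleq\{\eta\in\cM(\Omega):\ \eta\le\alpha\nu_0,\ \eta(\Omega)=k\}.
\]
The upper bound of Section~\ref{sec:dir} used log-concavity twice, and this
property is lost for small atoms or a diffuse base measure. In the comparison of
peaks, it can be replaced by (G1) and (G2). Bringing the mode to the origin may be
impossible, and we measure the defect by
\[
\kappa\triangleq\inf\Big\{\frac{M(\tau)}{p(\tau)}:\
\tau=1+\xi\cdot g>0,\ \xi\in\R^k\Big\}\ \ge1 .
\]
This number depends on the constraints, but not on the event. It will equal $1$
under the condition
\begin{equation}\label{eq:hull}
g(\Omega)\subset\conv V\quad\text{for a finite set $V$ such that }
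\alpha\nu_0(g=v)\ge1\text{ for all }v\in V .
\end{equation}
For $k=1$, this asks for one observation, or pseudo-observation, at each end of
the range of $g$. For a DP posterior, it also holds when $g$ takes finitely many
values and each has been observed, as with known margins of categorical
covariates. The rest of $\nu_0$ is arbitrary.

\begin{theorem}\label{thm:dp}
Assume that the conditioned law exists and that $\int g\,dG$ has a bounded
density. Then $\kappa<\infty$, and for every non-empty closed convex $C\subset A$,
\[
\log\PP_A(C)\le\log\kappa-(\alpha-k)\inf_{\eta\in\bar H}
\Big[\Kinf\Big(\frac{\alpha\nu_0-\eta}{\alpha-k},C\Big)
-\Kinf\Big(\frac{\alpha\nu_0-\eta}{\alpha-k},A\Big)\Big].
\]
Under \eqref{eq:hull}, both assumptions hold and $\kappa=1$.
\end{theorem}
\begin{proof}
We have $\kappa\le M(1)/p(1)<\infty$, and the last sentence is
Proposition~\ref{prop:mode}. We now extend Lemma~\ref{lem:peak}.

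If $\tau\le\theta$ are rates, then (G2), applied to $\theta/\tau$, shows that
$Y_\tau$ is distributed as $Y_\theta$ plus an independent vector. So $M$ is
non-decreasing. For a Borel set $I$ and $s\ge1$, this gives
\[
M(s^{\one_I}\tau)\le M(s\tau)=s^kM(\tau).
\]
By (G1), the law of $G/s^{\one_I}$ is at most $s^{\alpha\nu_0(I)}$ times that of
$G$, so we also have $M(s^{\one_I}\tau)\le s^{\alpha\nu_0(I)}M(\tau)$. Hence
\eqref{eq:step} holds with $r(I)=\min(k,\alpha\nu_0(I))$.

If $h=\log(\theta/\tau)$ takes finitely many values, \eqref{eq:layers} follows as
before. Collect mass from $\alpha\nu_0$, starting with the highest level set of
$h$, until a total of $k$ is reached. This defines $\eta\in\bar H$ with
$\eta(I_j)=r(I_j)$ for all $j$, and the exponent in \eqref{eq:layers} equals
$\int h\,d\eta$. For a general $h$, choose a finitely valued $h'$ with
$h\le h'\le h+\eps$, use $M(\theta)\le M(\tau e^{h'})$, and let $\eps\to0$. We
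obtain
\[
M(\theta)\le M(\tau)\sup_{\eta\in\bar H}\exp\Big(\int\log\frac\theta\tau\,d\eta\Big).
\]
With this inequality in place of Lemma~\ref{lem:peak}, the derivation of
\eqref{eq:compare} applies unchanged to $\bar H$, $C'=A$ and $\theta'=1$. We
conclude by taking the infimum over $\xi$ and using \eqref{eq:markov}.
\end{proof}

Without an assumption such as \eqref{eq:hull}, $\kappa$ cannot be replaced by an
absolute constant, even if a larger fixed mass $m$ is allowed. Take $k=1$,
$\Omega=[3]$, $g=(-1,1,2)$ and $a=(N,1,\delta)$, with $N>m$ and $\delta\le1$. Then
\[
A=\Big\{\Big(\frac{1+s}2,\frac{1-3s}2,s\Big):0\le s\le\frac13\Big\},
\]
and the conditional density of $s$ is proportional to $(1+s)^{N-1}s^{\delta-1}$.
For fixed $N$, the probability of $C=\{s\le1/10\}$ tends to $1$ as $\delta\to0$.
On the other hand, comparing with the point $s=1/5$ gives
$e^{-K_\eta(C)}\le25\,(11/12)^{N-m}$ for every $\eta$ of mass at most $m$. In this
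example, the KL projection meets the constraint by using an atom that the random
measure almost never charges appreciably.

\section{Conclusion}

We showed that the KL bound for Dirichlet distributions with parameters at least
one survives $k$ linear constraints after a perturbation of mass $k$, and that
this mass is optimal. For half-spaces, the perturbed exponent equals $-\log\PP_A(C)$
up to a logarithmic term, in any dimension. We derived from this a likelihood
ratio bound for non-conjugate posteriors, and we extended the upper bound to DPs.
For $k=0$, our upper bound is the standard KL bound, so it does not contain the
gain obtained in \cite{henzi,perrault}. We do not know whether that gain can be
kept under conditioning.

\section{Appendix}

For $k=0$, the first proposition is the Markov--Krein identity of Cifarelli and
Regazzini \cite{cr}.

\begin{proposition}\label{prop:identity}
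If the conditioned law exists and $\theta>0$ is continuous, then $p(\theta)$
exists in $(0,\infty)$ and \eqref{eq:identity} holds.
\end{proposition}
\begin{proof}
We use (G1), and then the independence of $X$ and
$G(\Omega)\sim\mathrm{Gamma}(\alpha,1)$. Since $v_\eps=s^kv_{\eps/s}$,
\begin{align*}
e^{-\alpha\int\log\theta\,d\nu_0}\,\frac{\PP(|Y_\theta|\le\eps)}{v_\eps}
&=\frac1{v_\eps}\EE\Big[e^{-\int(\theta-1)\,dG}\,\one\{|Y_1|\le\eps\}\Big]\\
&=\int_0^\infty\frac{s^{t-1}}{\Gamma(\alpha)}\,\frac1{v_{\eps/s}}
\EE\Big[e^{-s\int\theta\,dX}\,\one\Big\{\Big|\int g\,dX\Big|\le\frac\eps s\Big\}\Big]ds .
\end{align*}
The existence of $\sigma$ implies
$\sup_{\delta>0}\PP(|\int g\,dX|\le\delta)/v_\delta<\infty$. The integrand is
therefore at most a constant times $s^{t-1}e^{-s\min\theta}$. By dominated
convergence, the limit as $\eps\to0$ is
\[
\frac{\Gamma(t)}{\Gamma(\alpha)}\int\Big(\int\theta\,d\mu\Big)^{-t}\sigma(d\mu).
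\]
It remains to divide by the same identity for $\theta=1$.
\end{proof}

\begin{proposition}\label{prop:mode}
Assume \eqref{eq:hull}. Then:
\begin{itemize}
\item[$(i)$] The conditioned law exists.
\item[$(ii)$] $Y_1$ has a positive, bounded, log-concave density on $\R^k$, and
$\kappa=1$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $k\ge1$. The origin is interior to $\conv V$, so $|V|>k$. Write
$\alpha\nu_0=\sum_{v\in V}\rho_v+\rho'$, where $\rho_v$ is a probability measure
on $\{g=v\}$ and $\rho'\in\cM(\Omega)$.

$(i)$ We can write $X=R\sum_vD_vX_v+(1-R)X'$ with independent ingredients: $D$ is
uniform on the simplex indexed by $V$, $X_v\sim\DP(\rho_v)$, $X'\sim\DP(\rho')$,
and $R\sim\mathrm{Beta}(|V|,\alpha-|V|)$. If $\rho'=0$, we take $R=1$ and omit
$X'$. Then
\[
\int g\,dX=R\Big(\sum_vD_vv-w\Big),\qquad w\triangleq-\frac{1-R}R\int g\,dX' .
\]
Let $F$ be continuous on $\cM_1(\Omega)$, and integrate
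$v_\eps^{-1}F(X)\one\{|\int g\,dX|\le\eps\}$ with respect to $D$ only. The result
is bounded by a constant times $R^{-k}$, which is integrable because $|V|>k$. If
$w$ is interior to $\conv V$, it converges to a positive constant times $R^{-k}$
times the integral of $F(X)$ over the slice $\{\sum_vD_vv=w\}$. If
$w\notin\conv V$, it converges to $0$. A ray from the origin meets the boundary of
$\conv V$ once, so $w$ is almost surely not on this boundary. Also, $w$ is interior
when $R$ is close to $1$, which has positive probability. Dominated convergence
gives the claim.

$(ii)$ We have $Y_1=\sum_vE_vv+Y'$, where the $E_v$ are standard exponential
variables, $Y'=\int g\,dG'$ with $G'\sim\cG(\rho')$, and all are independent. The
vector $\sum_vE_vv$ has a log-concave density $q$ with support $\R^k$. So $q$ is
positive, continuous and bounded. By the lack of memory of $E_v$, we have
$q(y+sv)\ge e^{-s}q(y)$ for $s\ge0$. Applying this to each $v$ in turn gives
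\begin{equation}\label{eq:memory}
q(y+sz)\ge e^{-s}q(y)\qquad\text{for all }y\in\R^k,\ s\ge0,\ z\in\conv V .
\end{equation}
The density $\varphi(y)=\EE\,q(y-Y')$ of $Y_1$ is also positive, continuous and
bounded, and it inherits \eqref{eq:memory}.

We claim that $\varphi$ is log-concave. This property is preserved by pointwise
limits. Approximating $g$ uniformly by finitely valued functions in the definition
of $Y'$, we may thus assume that $Y'=\sum_j\gamma_jz_j$, with $z_j\in\conv V$ and
independent $\gamma_j\sim\mathrm{Gamma}(b_j,1)$. We now use the logarithmic change
of variables familiar from the study of unconditional convex bodies \cite{cfm}.
The function
\[
\Psi(y,s)\triangleq e^{-\sum_js_j}\,q\Big(y-\sum_js_jz_j\Big)
\]
is jointly log-concave, and by \eqref{eq:memory} it is non-increasing in each
$s_j$. Since the exponential is convex, $(y,r)\mapsto\Psi(y,(e^{r_j})_j)$ is
log-concave too. As $\varphi(y)$ is proportional to
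$\int e^{\sum_jb_jr_j}\Psi(y,(e^{r_j})_j)\,dr$, the claim follows from Pr\'ekopa's
theorem that marginals of log-concave functions are log-concave \cite{prekopa}.

Hence there is $\xi\in\R^k$ with $\varphi(y)\le\varphi(0)e^{\xi\cdot y}$ for all
$y$. Since $\varphi(z)\ge e^{-1}\varphi(0)$ on $\conv V$, we have
$1+\xi\cdot g\ge0$. For $\eps\in(0,1)$, let $\tau=1+(1-\eps)\,\xi\cdot g>0$. By
(G1), the density of $Y_\tau$ is proportional to
\[
e^{-(1-\eps)\xi\cdot y}\varphi(y)\le\varphi(0)^{1-\eps}(\sup\varphi)^\eps .
\]
So $M(\tau)/p(\tau)\le(\sup\varphi/\varphi(0))^\eps$, which tends to $1$ as
$\eps\to0$.
\end{proof}

The last proposition is a reverse Chernoff inequality of a known kind; see
\cite{bc} for comparisons between tails and Cram\'er transforms of log-concave
laws. We prove the form that we use.

\begin{proposition}\label{prop:reverse}
Let $W$ be a real log-concave random variable with $\PP(W\ge0)=e^{-\beta}$, where
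$1<\beta<\infty$. There are $0<\lambda<\lambda'$ such that
$\EE e^{\lambda W}\le\beta e^{1-\beta}$ and $\EE e^{\lambda'W}<\infty$.
\end{proposition}
\begin{proof}
Since $W$ is not constant, it has a density. The function
$w\mapsto\log\PP(W\ge w)$ is concave, is finite near $0$, and tends to $0$ at
$-\infty$. It therefore lies below a line $w\mapsto-\beta-cw$ with $c>0$. This
means that $W$ is stochastically dominated by $(E-\beta)/c$, where $E$ is standard
exponential. So $\EE e^{scW}\le e^{-s\beta}/(1-s)$ for $s\in(0,1)$. Take
$\lambda=c(1-1/\beta)$ and any $\lambda'\in(\lambda,c)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{belomestny} D.~Belomestny, P.~M\'enard, A.~Naumov, D.~Tiapkin, and M.~Valko,
\emph{Sharp deviations bounds for Dirichlet weighted sums with application to
analysis of Bayesian algorithms}, arXiv:2304.03056 (2023).

\bibitem{bornn} L.~Bornn, N.~Shephard, and R.~Solgi,
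\emph{Moment conditions and Bayesian non-parametrics},
J. R. Stat. Soc. Ser. B \textbf{81} (2019), 5--43.

\bibitem{bc} S.~Brazitikos and G.~Chasapis,
\emph{Sharp estimates for the Cram\'er transform of log-concave measures and
geometric applications}, arXiv preprint (2024).

\bibitem{cr} D.~M. Cifarelli and E.~Regazzini,
\emph{Distribution functions of means of a Dirichlet process},
Ann. Statist. \textbf{18} (1990), 429--442.

\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey,
\emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex
sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

\bibitem{dickey} J.~M. Dickey, J.-M. Jiang, and J.~B. Kadane,
\emph{Bayesian methods for censored categorical data},
J. Amer. Statist. Assoc. \textbf{82} (1987), 773--781.

\bibitem{dumbgen} L.~D\"umbgen,
\emph{New goodness-of-fit tests and their application to nonparametric confidence
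sets}, Ann. Statist. \textbf{26} (1998), 288--314.

\bibitem{edmonds} J.~Edmonds,
\emph{Submodular functions, matroids, and certain polyhedra},
Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{ferguson} T.~S. Ferguson,
\emph{A Bayesian analysis of some nonparametric problems},
Ann. Statist. \textbf{1} (1973), 209--230.

\bibitem{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang,
\emph{Optimal concentration of information content for log-concave densities},
High Dimensional Probability VII, Birkh\"auser, 2016, 45--60.

\bibitem{fhk} A.~Freyer, M.~Henk, and C.~Kipp,
\emph{Affine subspace concentration conditions for centered polytopes},
arXiv:2207.08477 (2022).

\bibitem{henzi} A.~Henzi and L.~D\"umbgen,
\emph{Some new inequalities for beta distributions},
Statist. Probab. Lett. \textbf{195} (2023), 109783; extended version arXiv:2202.06718.

\bibitem{lazar} R.~Lazar, G.~Meeden, and D.~Nelson,
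\emph{A noninformative Bayesian approach to finite population sampling using
auxiliary variables}, Survey Methodology \textbf{34} (2008), 51--64.

\bibitem{owen} A.~B. Owen, \emph{Empirical likelihood}, Chapman \& Hall/CRC, 2001.

\bibitem{perrault} P.~Perrault,
\emph{Sharper perturbed-Kullback-Leibler exponential tail bounds for Beta and
Dirichlet distributions}, arXiv:2508.07991 (2025).

\bibitem{cgf} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov,
D.~Tiapkin, and M.~Valko,
\emph{A new bound on the cumulant generating function of Dirichlet processes},
arXiv:2409.18621 (2024).

\bibitem{prekopa} A.~Pr\'ekopa,
\emph{On logarithmic concave measures and functions},
Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{rubin} D.~B. Rubin, \emph{The Bayesian bootstrap},
Ann. Statist. \textbf{9} (1981), 130--134.

\bibitem{sion} M.~Sion, \emph{On general minimax theorems},
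Pacific J. Math. \textbf{8} (1958), 171--176.

\bibitem{skovgaard} I.~M. Skovgaard,
\emph{Saddlepoint expansions for conditional distributions},
J. Appl. Probab. \textbf{24} (1987), 875--887.

\bibitem{tvy} N.~Tsilevich, A.~Vershik, and M.~Yor,
\emph{An infinite-dimensional analogue of the Lebesgue measure and distinguished
properties of the gamma process}, J. Funct. Anal. \textbf{185} (2001), 274--296.

\end{thebibliography}
\end{document}
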